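\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}[1][Proof]{\par\noindent{\em #1:} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\IO}{\mathcal{I}_0}
\newcommand{\Oin}{\Omega_{\rm in}}
\newcommand{\Oout}{\Omega_{\rm out}}
\newcommand{\Vb}{\overline{V}}
\newcommand{\keff}{k_{\rm eff}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Outlier Pursuit at the Optimal Outlier Fraction,\\ with Complete or Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
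\maketitle

\begin{abstract}
Outlier Pursuit is a convex program that separates a matrix of rank $r$ and incoherence $\mu$ from a fraction $\gamma$ of arbitrarily corrupted columns. Xu, Caramanis and Sanghavi proved that it succeeds when $\gamma/(1-\gamma)\le 9/(121\mu r)$ and every entry is observed.

We replace $9/121$ by any constant below $1$, which no algorithm can improve. We then remove the need to observe every entry. Under uniform sampling the program still tolerates an outlier fraction of order $1/(\mu r)$, whatever the sampling rate, down to the order of the rate needed to complete an uncorrupted matrix. The earlier guarantee for arbitrary outliers decayed in proportion to the sampling rate. Finally, for fully observed noisy data, we give a semidefinite program that works up to the same sharp threshold and whose error bound has no factor depending on the dimensions or the rank.
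\end{abstract}

\section{Introduction}

Let a $p\times n$ data matrix be a sum
$$M=L_0+C_0,$$
where $L_0$ has rank $r$ and $C_0$ vanishes outside a fraction $\gamma$ of the columns. An adversary chooses the non-zero columns of $C_0$, the {\em outliers}. How large can $\gamma$ be before convex optimization stops finding the column space of $L_0$ and the outliers? And how much smaller must it be when most entries of $M$ are hidden?

Xu, Caramanis and Sanghavi \cite{XCS} studied this model of robust Principal Component Analysis (PCA). Their main theorem says that Outlier Pursuit, which minimizes $\|L\|_*+\lambda\|C\|_{1,2}$ over decompositions $M=L+C$, succeeds if
$$\frac{\gamma}{1-\gamma}\le\frac{9}{121}\cdot\frac1{\mu r},$$
where $\mu$ is the incoherence of the row space of $L_0$. They obtained the constant $1$ only for outliers orthogonal to the true subspace. In their experiments the program did almost as well from a random $30\%$ of the entries as from all of them, and they asked for a guarantee in that setting.

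{\em Our results:} Theorem~\ref{thm:full} gives the constant $1$ for arbitrary outliers, together with the full range of valid $\lambda$. Theorem~\ref{thm:missing} shows that hiding entries at random costs at most an absolute constant factor in $\gamma$. For instance, an $n\times n$ incoherent matrix of bounded rank is recovered exactly from $O(n\log n)$ random entries even when a constant fraction of its columns is adversarial. Theorem~\ref{thm:noise} treats noise, using a different convex program.

\subsection*{Related Work}

The program was proposed independently by McCoy and Tropp \cite{MT}. For arbitrary outliers, $9/121$ is the constant recorded in the later comparisons \cite{LM,ML}, and we know of no improvement. Zhang et al.\ \cite{ZLZC} allow more outliers but require them to be well spread. Other estimators have been analyzed under general position or permeance hypotheses \cite{HM,ML,LZ}, which are not comparable with incoherence.

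With missing entries, the closest work is by Chen, Xu, Caramanis and Sanghavi \cite{CXCS}. Write $\rho$ for the sampling rate and $d=p+n$, and let $\mu$ bound the incoherence of both singular spaces. They prove exact recovery, after a trimming step, when
\begin{equation}\label{eq:old}
\rho\gtrsim\frac{\mu r\log^2d}{\min(p,n)},\qquad
\frac{\gamma}{1-\gamma}\lesssim\frac{\rho}{(\mu r)^{3/2}\log^3d}.
\end{equation}
Their adversary also chooses which entries of the outliers are seen, and in that model they show that the factor $\rho$ is necessary. To our knowledge (\ref{eq:old}) is also the best guarantee for arbitrary outliers under the uniform sampling of \cite{XCS}. There we improve the outlier fraction by a factor $\rho^{-1}\sqrt{\mu r}\log^3d$ and the sampling rate by a factor $\log d$. Against their stronger adversary we still save these logarithms (Section~\ref{sec:missing}). The exact recovery theorem of \cite{ZLZ} needs a constant sampling rate and well-spread outliers, while \cite{KLT} bounds the estimation error.

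For matrix completion without outliers, the lower bound of Cand\`es and Tao \cite{CT} was recently matched by Yan et al.\ \cite{Yan} and by Hariri \cite{Har}. Our appendix adapts the construction of \cite{Yan}, which refines the golfing scheme of \cite{Gross,Chen}.

For additive noise $N$, the error bound in \cite{XCS} is $10\sqrt n\|N\|_F$. Cherapanamjeri, Jain and Netrapalli \cite{CJN} obtain $60\sqrt r\|N\|_F$ for $\gamma\le1/(128\mu r)$, in our normalization of $\mu$. For Gaussian noise they obtain spectral error $4\sqrt{\log p}\,\|N\|$ provided $n\gtrsim p^2$, and they ask whether that proviso can be dropped. Our program has error $O(\|N\|_F)$, or $O(\|N\|)$, for every noise matrix and every $n$, although it is slower than their thresholding method. Steinhardt, Charikar and Valiant \cite{SCV} reach spectral error $O(\|N\|)$ under a resilience hypothesis, with an output of rank up to $15r$. Ours has rank $r$.

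The oracle problem behind our proofs is due to \cite{XCS} and was extended to missing entries in \cite{CXCS}. We add a sharp evaluation of the certificate, a bound on the outliers' influence in terms of their observation pattern, and an interpolation result that cancels this influence without losing a logarithm.

\section{Problem Setup}

The set $\IO$ of outlier columns has size $k=\gamma n\ge1$. The other $n_1=n-k$ columns are the {\em inliers}. As in \cite{XCS}, $L_0$ is zero on $\IO$. For notation only, we list the inliers first:
$$L_0=[\,U\Sigma V^\top,\ 0\,],\qquad C_0=[\,0,\ M_{\rm out}\,].$$
Here $U\Sigma V^\top$ is a compact singular value decomposition, with $U\in\R^{p\times r}$, $V\in\R^{n_1\times r}$ and $r\ge1$. The matrix $M_{\rm out}\in\R^{p\times k}$ is unrestricted. We see $M$ on a set $\Omega$ of entries, whose parts in the inlier and outlier columns are $\Oin$ and $\Oout$.

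\subsection{Incoherence: What must be assumed about the inliers?}

Let $u_i^\top$ and $v_j^\top$ be the rows of $U$ and $V$. We always assume the column-incoherence condition of \cite{XCS},
$$\max_j\|v_j\|_2^2\le\ell:=\frac{\mu r}{(1-\gamma)n},\qquad\text{so that}\qquad k\ell=\frac{\gamma}{1-\gamma}\,\mu r .$$
Only when entries are missing do we also need the usual bound on the other factor:
$$\max_i\|u_i\|_2^2\le a:=\frac{\mu' r}{p}.$$
We put $\nu=a+\ell$ and $d=p+n$. Note that $a,\ell\ge1/d$. Nothing is assumed about $\Sigma$.

{\bf Other Notation and Preliminaries:} The $j$th column of $X$ is $X_j$. The spectral, nuclear and Frobenius norms are $\|X\|$, $\|X\|_*$ and $\|X\|_F$, and $\|X\|_{1,2}=\sum_j\|X_j\|_2$. We write $\col(X)$ and $\row(X)$ for the largest Euclidean norm of a column and of a row. The operator $\PP_\Gamma$ sets the entries outside $\Gamma$ to zero. On $\R^{p\times n_1}$ we define
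$$\PP_{T^\perp}X=(I-UU^\top)X(I-VV^\top),\qquad \PP_TX=X-\PP_{T^\perp}X,$$
and $T$ is the range of $\PP_T$. Logarithms are natural.

\section{Main Results and Consequences}

\subsection{Algorithm}

We analyze the program of \cite{XCS} without modification:
\begin{equation}\label{eq:op}
\text{\bf Outlier Pursuit:}\qquad
\begin{array}{ll}
\text{Minimize:}&\|L\|_*+\lambda\|C\|_{1,2}\\
\text{Subject to:}&\PP_\Omega(L+C)=\PP_\Omega M.
\end{array}
\end{equation}
We say that it {\em succeeds} if, for every optimum $(L,C)$, the column space of $L$ is the span of $U$, the matrices $L$ and $L_0$ agree on the inliers, and $C$ vanishes on the inliers. In that case $C_j\ne0$ for every outlier whose observed entries match no vector of the true subspace. So the support of $C$ is exactly $\IO$ when all outliers are of this kind.

For fully observed noisy data $M=L_0+C_0+N$, let $\|\cdot\|_\diamond$ be either the Frobenius or the spectral norm. Over $w\in[0,1]^n$ and symmetric $X\in\R^{n\times n}$, with $D_w=\operatorname{diag}(w)$, solve
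\begin{equation}\label{eq:sdp}
\begin{array}{ll}
\text{Minimize:}&\|M(D_w-X)^{1/2}\|_\diamond^2\\
\text{Subject to:}&0\preceq X\preceq D_w,\quad X_{jj}\le\ell w_j\ \text{ for all }j,\quad \sum_j(1-w_j)\le k.
\end{array}
\end{equation}
Output the matrix $\hat U$ of the top $r$ left singular vectors of $MD_w^{1/2}$. The objective is the trace or the largest eigenvalue of $M(D_w-X)M^\top$, so (\ref{eq:sdp}) is a semidefinite program. The procedure takes $r$, $k$ and $\ell$ as inputs.

\subsection{Performance}

\begin{theorem}[Complete Observation]\label{thm:full}
Suppose all entries are observed and
$$\frac{\gamma}{1-\gamma}<\frac1{\mu r}.$$
Then Outlier Pursuit succeeds for every $\lambda$ with $\sqrt\ell<\lambda<1/\sqrt k$. One such value is $\lambda=\sqrt{(\mu r+1)/n}$.
\end{theorem}

\begin{theorem}[Missing Entries]\label{thm:missing}
There are absolute constants $c,K_0,K_1>0$ with the following property. Fix $L_0$ and $\IO$, and let each entry belong to $\Omega$ independently with probability $\rho$. Suppose
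\begin{equation}\label{eq:rate}
\rho\ge K_0\,\nu\log d
\end{equation}
and
$$\frac{\gamma}{1-\gamma}\le\frac{c}{\mu r}.$$
Then, with probability at least $1-d^{-5}$, Outlier Pursuit with $\lambda=K_1\sqrt{\ell/\rho}$ succeeds simultaneously for all $M_{\rm out}$. In particular, the values of the outliers may depend on $\Omega$.
\end{theorem}

\begin{theorem}[Noisy Case]\label{thm:noise}
Suppose $M=L_0+C_0+N$ is fully observed, $N$ is arbitrary, and $\gamma/(1-\gamma)<1/(\mu r)$. Then the output of (\ref{eq:sdp}) satisfies
$$\|(I-\hat U\hat U^\top)L_0\|_\diamond\le\frac{4}{1-k\ell}\,\|N\|_\diamond .$$
\end{theorem}

The threshold $k\ell<1$ cannot be relaxed, by a variant of a known example (see \cite[Example~1]{ML}). Take orthonormal vectors $b_1,\dots,b_{r+1}$. Let $M$ consist of exactly $k$ copies of each of $b_r$ and $b_{r+1}$, and at least $k$ copies of each of the others. Either the copies of $b_r$ or those of $b_{r+1}$ may be the outliers. Both explanations have rank $r$ and $k\ell=1$, so no algorithm is right on both.

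The range of $\lambda$ in Theorem~\ref{thm:full} is also maximal, up to its endpoints. By the appendix of \cite{XCS}, success against $k$ identical outliers orthogonal to $U$ requires $\max_j\|v_j\|_2\le\lambda\le1/\sqrt k$.

In Theorem~\ref{thm:missing}, the example above shows that the order of $\gamma$ is optimal. For square matrices with $\mu'=\mu$, the order $\mu r\log n/n$ in (\ref{eq:rate}) is necessary even without outliers \cite{CT}. Thus one program attains both limits at once.

With complete and exact data, the threshold $k\ell<1$ can also be reached by repeatedly deleting a column of leverage at least $1/k$. Theorem~\ref{thm:full} says that the convex relaxation loses nothing against this. The deletion rule relies on the exact row space of $M$, so it gives neither Theorem~\ref{thm:missing} nor Theorem~\ref{thm:noise}.

\section{Proof of Theorem~\ref{thm:full}}

We allow an arbitrary $\Omega$ until the last step, because the next section uses the same argument.

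\subsection*{Roadmap of the Proof}
\begin{enumerate}
\item An oracle problem fixes the outlier columns $H$ of the dual certificate.
\item We extend $H$ to the inliers, and show that the extension has spectral norm one whenever $\|H\|<1$.
\item This spectral bound implies the required bound on the inlier columns.
\end{enumerate}

We use the following estimate, and its transpose, several times.

\begin{lemma}\label{lem:schur}
If $Y$ is supported on $\Gamma$, then $\|Y\|^2\le\max_i\sum_{j:(i,j)\in\Gamma}\|Y_j\|_2^2$.
\end{lemma}
\begin{pf}
By Cauchy--Schwarz, $\sum_j(x^\top Y_j)^2\le\sum_j\|Y_j\|_2^2\sum_{i:(i,j)\in\Gamma}x_i^2$. Exchange the sums.
\end{pf}

\subsection{Oracle Problem and Optimality Conditions}

Let $F\in\R^{r\times k}$ minimize the convex and coercive function
$$\big\|U[\Sigma V^\top,F]\big\|_*+\lambda\big\|\PP_{\Oout}(M_{\rm out}-UF)\big\|_{1,2}.$$
The pair $\hat L=U[\Sigma V^\top,F]$, $\hat C=[0,\PP_{\Oout}(M_{\rm out}-UF)]$ is feasible for (\ref{eq:op}). Put $S=(\Sigma^2+FF^\top)^{1/2}\succ0$. The first term of the objective equals $\tr S$ and has gradient $S^{-1}F$. Optimality therefore provides $H\in\R^{p\times k}$, supported on $\Oout$, such that
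\begin{equation}\label{eq:H}
\col(H)\le\lambda,\qquad\langle[0,H],\hat C\rangle=\lambda\|\hat C\|_{1,2},\qquad U^\top H=S^{-1}F.
\end{equation}
Define
$$A=U^\top H,\qquad B=H-UA,\qquad R=S^{-1}\Sigma,\qquad \Vb^\top=[RV^\top,A].$$
Then $R$ is invertible and $RR^\top+AA^\top=I$. Hence $\Vb$ has orthonormal columns, and $\hat L=US\Vb^\top$.

\begin{lemma}\label{lem:opt}
Outlier Pursuit succeeds if, for some $Y\in\R^{p\times n_1}$, the following hold.
\begin{enumerate}
\item[(a)] For each inlier $j$, the vectors $u_i$ with $(i,j)\in\Omega$ span $\R^r$.
\item[(b)] $Y$ is supported on $\Oin$ and $\col(Y)<\lambda$.
\item[(c)] $[Y,H]=U\Vb^\top+E'$, where $U^\top E'=0$, $E'\Vb=0$ and $\|E'\|<1$.
\end{enumerate}
\end{lemma}
\begin{pf}
The matrix $Q=[Y,H]$ is supported on $\Omega$, with $\|Q\|=1$ and $\col(Q)\le\lambda$. So every feasible pair satisfies
$$\|L\|_*+\lambda\|C\|_{1,2}\ge\langle Q,L\rangle+\langle Q,C\rangle=\langle Q,M\rangle .$$
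Equality holds at $(\hat L,\hat C)$, by (c) and (\ref{eq:H}). Thus every optimum has $\langle Q,C\rangle=\lambda\|C\|_{1,2}$ and $\langle Q,L\rangle=\|L\|_*$.

By (b), the first equality makes $C$ vanish on the inliers. The second gives $\|Q^\top x\|_2=1$ for every left singular vector $x$ of $L$ with non-zero singular value. Since $QQ^\top=UU^\top+E'E'^\top$, condition (c) puts each such $x$ in the span of $U$. An inlier column of $L$ therefore lies in that span and agrees with $L_0$ on its observed entries. By (a) it equals the column of $L_0$. These columns span the true subspace.
\end{pf}

\subsection{Obtaining the Dual Certificate}

Set
$$Z=UR-BA^\top R^{-\top},\qquad E=[-BA^\top R^{-\top}V^\top,\ B].$$
Direct multiplication gives
\begin{equation}\label{eq:E}
[ZV^\top,H]=U\Vb^\top+E,\qquad U^\top E=0,\qquad E\Vb=0 .
\end{equation}
For complete data this is the certificate of \cite{XCS} in closed form. There its pieces are bounded separately. The next lemma uses the fact that $A$ and $B$ are orthogonal components of one matrix, and so cannot both be large.

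\begin{lemma}\label{lem:key}
If $\|H\|<1$, then $\|E\|\le\|H\|$ and $\|Z\|\le1$.
\end{lemma}
\begin{pf}
Let $t=\|H\|^2$. Since $RR^\top=I-AA^\top$,
$$EE^\top=B\big(I+A^\top(I-AA^\top)^{-1}A\big)B^\top=B(I-A^\top A)^{-1}B^\top .$$
Also $B^\top B=H^\top H-A^\top A\preceq tI-A^\top A\preceq t(I-A^\top A)$. Hence
$$\|E\|^2=\|B(I-A^\top A)^{-1/2}\|^2\le t.$$
By (\ref{eq:E}), $[ZV^\top,H]$ has norm $\max(1,\|E\|)=1$. So $\|Z\|=\|ZV^\top\|\le1$.
\end{pf}

\begin{corollary}\label{cor:c}
Condition (c) holds if $\PP_TY=ZV^\top$ and $\|\PP_{T^\perp}Y\|+\|H\|<1$.
\end{corollary}
\begin{pf}
Take $E'=E+[\PP_{T^\perp}Y,0]$. The added matrix is annihilated by $U^\top$ on the left and by $\Vb$ on the right.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:full}]
Condition (a) is trivial. We have $\|H\|\le\lambda\sqrt k<1$, so $Y=ZV^\top$ satisfies (c). It satisfies (b) because $\|Zv_j\|_2\le\|v_j\|_2\le\sqrt\ell<\lambda$. Finally, $(\mu r+1)/n$ is the mediant of $\mu r/(n-k)$ and $1/k$, so it lies strictly between them.
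\end{pf}

\section{Proof of Theorem~\ref{thm:missing}: The Case of Missing Entries}\label{sec:missing}

We prove a stronger statement in which $\Oout$ is arbitrary. Define
$$\Delta=\max_i\#\{j:(i,j)\in\Oout\},\qquad
\beta=\max_{j\in\IO}\Big\|\sum_{i:(i,j)\in\Oout}u_iu_i^\top\Big\|,$$
$$\keff=\max(k,\Delta/\rho)\,\sqrt{\max(1,\beta/\rho)} .$$

\begin{theorem}\label{thm:general}
There are absolute constants $c_0,K_0,K_1>0$ such that the following holds. Let $\Oin$ contain each inlier entry independently with a probability $\rho$ satisfying (\ref{eq:rate}). With probability at least $1-d^{-6}$, Outlier Pursuit succeeds for all $M_{\rm out}$, $\Oout$ and $\lambda$ such that
$$K_1\sqrt{\ell/\rho}\le\lambda\le\sqrt{c_0/(\rho\keff)} .$$
\end{theorem}

Below, $K$ denotes an absolute constant that may change from line to line. It never depends on $K_0$, which is chosen last and as large as needed. In particular $\nu\le\rho\le1$.

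We use two inequalities from \cite{Tropp} for a sum $X$ of independent random matrices, each of norm at most $b$.
\begin{itemize}
\item {\em Chernoff.} If the summands are positive semidefinite of size $m\times m$ and $\|\E X\|\le\alpha$, then $\Pr(\|X\|\ge x)\le m(e\alpha/x)^{x/b}$ for $x\ge e\alpha$.
\item {\em Bernstein.} If they are centered of size $m_1\times m_2$, and $\|\E XX^\top\|,\|\E X^\top X\|\le\alpha$, then $\Pr(\|X\|\ge x)\le(m_1+m_2)\exp\big(-x^2/(2\alpha+2bx/3)\big)$.
\end{itemize}

\subsection{The Influence of the Outliers}

Without outliers, the target $ZV^\top$ in Corollary~\ref{cor:c} would be $UV^\top$. We measure its displacement in the norm
$$\|W\|_\flat=\max\big(\|W\|_F,\ \row(W)/\sqrt\rho,\ \col(W)/\sqrt\ell\big).$$

\begin{lemma}\label{lem:influence}
If $\theta:=\lambda^2\rho\keff\le1/4$, then $\|H\|\le1/2$ and $\|(Z-U)V^\top\|_\flat\le4\theta$.
\end{lemma}
\begin{pf}
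Lemma~\ref{lem:schur} gives $\|H\|^2\le\lambda^2\Delta\le\theta$. Thus $RR^\top\succeq\frac34I$ and $\|R^{-1}\|\le4/3$. As $H$ is supported on $\Oout$, we have $\|A_j\|_2\le\lambda\sqrt\beta$. Hence
$$\|HA^\top\|_F\le\|H\|\|A\|_F\le\lambda^2\sqrt{\Delta k\beta}\le\theta,$$
$$\row(HA^\top)\le\max_i\sum_j|H_{ij}|\,\|A_j\|_2\le\lambda^2\Delta\sqrt\beta\le\theta\sqrt\rho .$$
In particular $G=AA^\top=U^\top HA^\top$ has $\|G\|_F\le\theta$.

Next let $D=I-R$. From $S^2-\Sigma^2=FF^\top=SGS$ and $S=R^{-\top}\Sigma$ we obtain
$$SD+D\Sigma=S^{-1}(S^2-\Sigma^2)=GR^{-\top}\Sigma .$$
Use an orthonormal eigenbasis of $S$, with eigenvalues $s_i$, for the row index. Entry $(i,j)$ of $D$ is then $\Sigma_{jj}/(s_i+\Sigma_{jj})$ times that of $GR^{-\top}$. So $\|D\|_F\le\|GR^{-\top}\|_F\le4\theta/3$, however ill-conditioned $\Sigma$ is.

Finally,
$$Z-U=-UD+UGR^{-\top}-HA^\top R^{-\top}.$$
Each term has Frobenius norm at most $4\theta/3$. Each has rows of norm at most $4\theta\sqrt\rho/3$, where for the first two we use $a\le\rho$. Right multiplication by $V^\top$ preserves both norms, and $\|(Z-U)v_j\|_2\le4\theta\sqrt\ell$.
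\end{pf}

\subsection{Interpolation on the Observed Entries}

Fix $\eta=1/100$. Since $\|\PP_T(\mathbf e_i\mathbf e_j^\top)\|_F^2\le\nu$, Bernstein's inequality with $b=\alpha=\nu/\rho$ gives the standard estimate (compare \cite{CR})
\begin{equation}\label{eq:iso}
\|\rho^{-1}\PP_T\PP_{\Oin}W-W\|_F\le\eta\|W\|_F\qquad\text{for all }W\in T,
\end{equation}
with probability at least $1-d^{-10}$. Testing it on $\mathbf e_ix^\top V^\top$ and $Ux\mathbf e_j^\top$ shows that, for every row $i$ and inlier $j$,
\begin{equation}\label{eq:gram}
\Big\|\rho^{-1}\!\!\sum_{j':(i,j')\in\Oin}\!\!v_{j'}v_{j'}^\top-I\Big\|\le\eta,\qquad
\Big\|\rho^{-1}\!\!\sum_{i':(i',j)\in\Oin}\!\!u_{i'}u_{i'}^\top-I\Big\|\le\eta .
\end{equation}
It also gives $\|\PP_TY\|_F\le\sqrt{2\rho}\,\|Y\|_F$ for $Y$ supported on $\Oin$.

\begin{proposition}\label{prop:interp}
There is an absolute constant $K_2\ge1$ such that, with probability at least $1-2d^{-10}$, (\ref{eq:iso}) holds and every $W\in T$ equals $\PP_TY$ for some $Y$ supported on $\Oin$ with
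$$\|Y\|\le K_2\|W\|_\flat,\qquad\col(Y)\le K_2\sqrt{\ell/\rho}\,\|W\|_\flat .$$
\end{proposition}

The obvious first approximation, $\rho^{-1}\PP_{\Oin}W$, can violate these bounds, because a column may be observed in many of the heavy rows of $W$. We therefore discard entries in such columns, much as one regularizes a sparse random graph \cite{FO}. Here this must be possible for every set of rows at once, and no row may lose much in any direction. For a set $J$ of inliers, write $\phi(J)=\|\sum_{j\in J}v_jv_j^\top\|$.

\begin{lemma}[Thinning]\label{lem:thin}
With probability at least $1-d^{-15}$, the following holds for every set $\cS$ of rows. One can discard entries of $\Oin$ in these rows so that
\begin{enumerate}
\item[(i)] each column keeps at most $K(1+\rho|\cS|)$ entries in the rows of $\cS$;
\item[(ii)] in each row, the set $J$ of discarded positions has $\phi(J)\le\eta^2\rho$.
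\end{enumerate}
\end{lemma}
\begin{pf}
Put $\tau=\eta^2/2$ and $\sigma=\tau/e^2$, and fix a constant $\kappa\ge e^2$ with $e^{1-\kappa}\le\sigma$. Fix $\cS$ of size $s\ge1$ and let $h=\kappa(1+\rho s)$. Let $\Omega_i$ be the set of inliers observed in row $i$.

{\bf Step 1:} Let $J^*$ be the set of inliers observed in at least $h$ rows of $\cS$. The inliers belong to $J^*$ independently, each with probability at most $(e\rho s/h)^h\le e^{-h}$. By Chernoff's inequality and (\ref{eq:rate}),
$$\Pr\big(\phi(J^*)>\sigma\big)\le r\,(e^{1-h}/\sigma)^{\sigma/\ell}\le r\,e^{-\sigma\rho s/\ell}\le d^{-20s}.$$

{\bf Step 2:} For $i\in\cS$, let $J_i^-$ be the set of inliers observed in at least $h$ rows of $\cS$ that precede $i$. Define $J_i^+$ in the same way from the rows that follow $i$. Both are subsets of $J^*$.

Call $i$ {\em left-bad} if $\phi(J_i^-)\le\sigma$ and $\phi(J_i^-\cap\Omega_i)>\tau\rho$. This event depends only on the rows up to $i$. Given the earlier rows, Chernoff's inequality bounds its probability by
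$$r(e\sigma/\tau)^{\tau\rho/\ell}=re^{-\tau\rho/\ell}\le d^{-40}.$$
By successive conditioning and a union bound, the probability that at least $s/2$ rows are left-bad is at most $2^sd^{-20s}$. Reversing the order gives the same bound for {\em right-bad} rows, defined with $J_i^+$.

Outside these three events, some $i\in\cS$ is bad in neither sense, and hence
\begin{equation}\label{eq:goodrow}
\phi\big((J_i^-\cup J_i^+)\cap\Omega_i\big)\le\eta^2\rho .
\end{equation}
Such a row exists in every non-empty $\cS$, except with probability $\sum_{s\ge1}d^s(1+2^{s+1})d^{-20s}\le d^{-15}$.

{\bf Step 3:} Given $\cS$, choose a row $i$ satisfying (\ref{eq:goodrow}) and discard its entries in $J_i^-\cup J_i^+$. Remove $i$ from $\cS$ and repeat, recomputing $h$ and the sets $J^\pm$ for the smaller set. This gives (ii). When a column first keeps an entry, it is observed in at most $2h+1$ rows of the current set. That set contains all rows treated later, and $h$ only decreases. This gives (i).
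\end{pf}

The transposed lemma, with $u_i$ and $a$ in place of $v_j$ and $\ell$, has the same proof. For the rest of this subsection we assume both conclusions and (\ref{eq:iso}), and argue deterministically. Put
$$x(W)=\max\big(\|W\|_F,\row(W)/\sqrt\rho\big).$$

\begin{lemma}\label{lem:step}
If $W=WVV^\top$, there is $Y$ supported on $\Oin$ such that, with $W'=W-\PP_TY$,
\begin{align*}
\|Y\|&\le Kx(W),&\|W'\|_F&\le3\eta\|W\|_F,\\
\row(Y)&\le\sqrt{2/\rho}\,\row(W),&\row(W')&\le2\eta\row(W)+3\eta\sqrt a\,\|W\|_F,\\
\col(Y)&\le K\sqrt{\ell/\rho}\;x(W),&\col(W')&\le K\sqrt\ell\;x(W).
\end{align*}
The transposed statement holds for $W=UU^\top W$.
\end{lemma}
\begin{pf}
Scale so that $x(W)=1$, and let $z_i^\top$ be the rows of $WV$. Then $\|z_i\|_2^2\le\rho$ and $\sum_i\|z_i\|_2^2\le1$. Apply Lemma~\ref{lem:thin} to each of the disjoint sets
$$\cS_m=\{i:2^{-m-1}<\|z_i\|_2^2/\rho\le2^{-m}\},\qquad m\ge0 .$$
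Let $\Gamma$ be the set of all kept entries, and let $Y=\rho^{-1}\PP_\Gamma W$. For every column $j$, property (i) gives
\begin{equation}\label{eq:load}
\sum_{i:(i,j)\in\Gamma}\frac{\|z_i\|_2^2}{\rho}\le K\sum_m2^{-m}(1+\rho|\cS_m|)\le K\Big(2+2\sum_i\|z_i\|_2^2\Big)\le4K .
\end{equation}
By (\ref{eq:gram}), row $i$ of $Y$ has squared norm at most $2\|z_i\|_2^2/\rho$. This bounds $\row(Y)$. Together with (\ref{eq:load}) and the transpose of Lemma~\ref{lem:schur}, it bounds $\|Y\|$. The bound on $\col(Y)$ follows from (\ref{eq:load}) and $Y_{ij}^2\le\ell\|z_i\|_2^2/\rho^2$.

By (ii), $\|Y-\rho^{-1}\PP_{\Oin}W\|_F\le\eta\|W\|_F/\sqrt\rho$. So (\ref{eq:iso}) gives $\|W'\|_F\le(1+\sqrt2)\eta\|W\|_F$. Next consider the orthogonal decomposition
$$W'=(WV-YV)V^\top-UU^\top Y(I-VV^\top).$$
By (\ref{eq:gram}) and (ii), row $i$ of the first term has norm at most $(\eta+\eta^2)\|z_i\|_2$. The second term has its columns in the span of $U$, so its rows have norm at most $\sqrt a\,\|W'\|_F$. Finally, using (\ref{eq:gram}) once more,
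$$\|W'_j\|_2\le\|W_j\|_2+\|U^\top Y_j\|_2+\|YVv_j\|_2\le\sqrt\ell+\sqrt{2\rho}\,\col(Y)+\sqrt\ell\,\|Y\|\le K\sqrt\ell .$$
\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:interp}]
In this proof $K\ge1$ is fixed to be the constant of Lemma~\ref{lem:step}. Let $W\in T$, $x=x(W)$ and $y=\col(W)/\sqrt\ell$. Split $W$ into $W^{(1)}=WVV^\top$ and $W^{(2)}=W-W^{(1)}=UU^\top W^{(2)}$. Then
$$x(W^{(1)})\le x,\qquad\|W^{(2)}\|_F\le x,\qquad\col(W^{(2)})\le\sqrt\ell\,(x+y),$$
and so $x(W^{(2)\top})\le x+y$.

Apply Lemma~\ref{lem:step} to $W^{(1)}$ and its transposed form to $W^{(2)}$, and let $Y$ be the sum of the two resulting matrices. Then $\|Y\|$ and $\sqrt{\rho/\ell}\,\col(Y)$ are at most $3K(x+y)$. The values $x',y'$ for the residual $W-\PP_TY\in T$ satisfy
$$x'\le6\eta x+K\sqrt{a/\rho}\,(x+y),\qquad y'\le Kx+2\eta(x+y)+3\eta x\le2Kx+2\eta y .$$
For large $K_0$ we have $K\sqrt{a/\rho}\le\eta/K$, and then
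$$8Kx'+y'\le(56\eta+2)Kx+10\eta y\le\tfrac12(8Kx+y).$$
Repeat the construction on the successive residuals and add up the matrices $Y$. The series converges geometrically, and its sum has the required properties.
\end{pf}

\subsection{Obtaining the Dual Certificate}

The matrix $UV^\top$ has Frobenius norm $\sqrt r$, which is too large for Proposition~\ref{prop:interp}. However, it does not depend on the outliers. The appendix proves the following.

\begin{proposition}\label{prop:mc}
There is an absolute constant $K_3$ such that, for each fixed $\zeta>0$ and all sufficiently large $K_0$, with probability at least $1-3d^{-9}$ some $Y^0$ supported on $\Oin$ satisfies
$$\|UV^\top-\PP_TY^0\|_\flat\le\zeta,\qquad\|\PP_{T^\perp}Y^0\|\le1/8,\qquad\col(Y^0)\le K_3\sqrt{\ell/\rho}.$$
\end{proposition}

\begin{pf}[Proof of Theorem~\ref{thm:general}]
Take $\zeta=1/(8K_2)$, $c_0=1/(32K_2)$ and $K_1=K_3+1$. The events of the two propositions depend only on $\Oin$, and both hold with probability at least $1-d^{-6}$. On these events, consider any admissible $M_{\rm out}$, $\Oout$ and $\lambda$. By Lemma~\ref{lem:influence}, $\|H\|\le1/2$, and $W=ZV^\top-\PP_TY^0\in T$ satisfies
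$$\|W\|_\flat\le4c_0+\zeta=1/(4K_2).$$
Let $Y^1$ be given by Proposition~\ref{prop:interp} for this $W$, and put $Y=Y^0+Y^1$. Then
$$\PP_TY=ZV^\top,\qquad\|\PP_{T^\perp}Y\|\le\tfrac38,\qquad\col(Y)\le(K_3+\tfrac14)\sqrt{\ell/\rho}<\lambda .$$
So (b) of Lemma~\ref{lem:opt} holds. Condition (c) holds by Corollary~\ref{cor:c}, and (a) holds by (\ref{eq:gram}).
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:missing}]
Apply Chernoff's inequality to each row and each column of $\Oout$. With probability at least $1-2d^{-9}$,
$$\Delta\le\max(e^2\rho k,\,10\log d),\qquad\beta\le e^2\rho .$$
Then $\lambda^2\rho\keff=K_1^2\ell\keff\le K_1^2\max(e^3c,\,10e/K_0)$. This is at most $c_0$ for small $c$ and large $K_0$, so Theorem~\ref{thm:general} applies.
\end{pf}

{\bf Remark:} Suppose the adversary chooses $\Oout$, as in \cite{CXCS}. Flag every column with more than $8\rho p$ observed entries and treat it as unobserved. By Chernoff's inequality, with high probability no inlier is affected. Now $\Delta\le k$ and $\beta\le8\rho\mu'r$, so Theorem~\ref{thm:general} gives success under (\ref{eq:rate}) and
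$$\frac{\gamma}{1-\gamma}\lesssim\frac{\rho}{\mu r\sqrt{\mu'r}} .$$
For inliers sampled at a common rate, this removes the factor $\log^3d$ from (\ref{eq:old}). It also removes the assumption that the outliers are independent of $\Oin$, which \cite{CXCS} conjectured to be unnecessary.

\section{Proof of Theorem~\ref{thm:noise}: The Case of Noise}

Let $\varepsilon=\|N\|_\diamond$, $\delta=1-k\ell$, $P=I-UU^\top$ and $\hat P=I-\hat U\hat U^\top$. For both norms, $YY^\top\preceq Y'Y'^\top$ implies $\|Y\|_\diamond\le\|Y'\|_\diamond$.

Let $w$ be the indicator of the inliers and $X$ the projection onto the row space of $L_0$. This pair is feasible, and $D_w-X$ is a projection with $(L_0+C_0)(D_w-X)=0$. Hence an optimal pair, denoted by $(w,X)$ from now on, has $\|M(D_w-X)^{1/2}\|_\diamond\le\varepsilon$. Since $PC_0=P(M-N)$ and $D_w-X\preceq I$,
$$\|PC_0(D_w-X)^{1/2}\|_\diamond\le2\varepsilon .$$
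If a vector $z$ is supported on $\IO$, then $X\succeq0$ and Cauchy--Schwarz give
$$z^\top Xz\le\Big(\sum_{j\in\IO}|z_j|\sqrt{X_{jj}}\Big)^2\le k\ell\,z^\top D_wz .$$
Therefore $C_0(D_w-X)C_0^\top\succeq\delta\,C_0D_wC_0^\top$, and
$$\|PMD_w^{1/2}\|_\diamond\le\|PC_0D_w^{1/2}\|_\diamond+\varepsilon\le2\varepsilon/\sqrt\delta+\varepsilon .$$
By the Eckart--Young theorem, the same bound holds for $\|\hat PMD_w^{1/2}\|_\diamond$. Keeping only the inlier columns and subtracting the noise, we get
$$\|\hat PL_0D_w^{1/2}\|_\diamond\le2\varepsilon/\sqrt\delta+2\varepsilon\le4\varepsilon/\sqrt\delta .$$
Finally,
$$\sum_{j\notin\IO}w_jv_jv_j^\top=I-\sum_{j\notin\IO}(1-w_j)v_jv_j^\top\succeq\delta I.$$
So $L_0D_wL_0^\top\succeq\delta L_0L_0^\top$, and $\|\hat PL_0\|_\diamond\le4\varepsilon/\delta$.\hfill$\blacksquare$

\section{Conclusion and Future Direction}

With complete data, Outlier Pursuit succeeds up to the identifiability threshold of the incoherence model. Under uniform sampling it attains the optimal orders of the outlier fraction and of the sampling rate together. Three questions remain. We have not found the best constant $c$ in Theorem~\ref{thm:missing}. When the adversary chooses $\Oout$, a factor $\sqrt{\mu'r}$ still separates our guarantee from the limit $\rho/(\mu r)$ of \cite{CXCS}. And we do not know whether the noisy version of Outlier Pursuit in \cite{XCS} can match Theorem~\ref{thm:noise}.

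\appendices
\section{Proof of Proposition~\ref{prop:mc}}

The method is that of Yan et al.\ \cite{Yan}. The term of degree $g$ in the certificate is represented with $g$ independent batches. It is then estimated in a moment of order about $(\log d)/g$, using a norm built from rows, columns and entries. We need a rectangular Bernoulli version with a bound on $\col(Y^0)$, so we give the whole argument.

Put $g_0=\lceil\log d\rceil$ and $\epsilon=(2g_0\nu/\rho)^{1/2}$. By taking $K_0$ large we can make $\epsilon<1$ as small as we wish. The letters $\omega,\omega'$ index the entries of a $p\times n_1$ matrix.

\subsection{Step 1: A telescoping sum}

For each $1\le g\le g_0$, realize $\Oin$ as a union of $g$ independent Bernoulli sets $\Omega^1,\dots,\Omega^g$ of rate $q$, where $(1-q)^g=1-\rho$. Then $q\ge\rho/g$. Let $\cR_t=q^{-1}\PP_{\Omega^t}$, and let $\cB_t=I-\PP_T\cR_t$, acting on $T$. Define $W^{[0]}=UV^\top$ and
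$$W^{[g]}=\E[\cB_1\cdots\cB_g(UV^\top)\mid\Oin],\qquad Y^{[g]}=\E[\cR_1\cB_2\cdots\cB_g(UV^\top)\mid\Oin].$$
Each $Y^{[g]}$ is supported on $\Oin$.

For a fixed entry $\omega$, a non-empty product of factors $q^{-1}\mathbf 1\{\omega\in\Omega^t\}$ over distinct $t$ has mean one and vanishes when $\omega\notin\Oin$. Its conditional expectation is therefore $\rho^{-1}\mathbf 1\{\omega\in\Oin\}$. Different entries are conditionally independent. Expanding in entries, we see that for distinct $t_1,\dots,t_m$ the operator
$$\E[\PP_T\cR_{t_1}\cdots\PP_T\cR_{t_m}\mid\Oin]$$
depends on $m$, but not on $g$ or on the indices. Hence $\E[\cB_2\cdots\cB_g(UV^\top)\mid\Oin]=W^{[g-1]}$, and so $\PP_TY^{[g]}=W^{[g-1]}-W^{[g]}$. We set $Y^0=\sum_{g=1}^{g_0}Y^{[g]}$, which gives
$$UV^\top-\PP_TY^0=W^{[g_0]}.$$

\subsection{Step 2: Contraction by one batch}

Fix $g$ and let $s=2g_0/g\ge2$. Then $s/q\le\epsilon^2/\nu$ and $d^{2/s}\le e^g$. Writing $W^i$ for row $i$ of $W$, define
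\begin{align*}
|W|_s&=\Big(a^{1-s/2}\sum_i\|W^i\|_2^s\Big)^{1/s}+\Big(\ell^{1-s/2}\sum_j\|W_j\|_2^s\Big)^{1/s}+\Big((a\ell)^{1-s/2}\sum_\omega|W_\omega|^s\Big)^{1/s},\\
|W|_\infty&=\max\Big(\row(W)/\sqrt a,\ \col(W)/\sqrt\ell,\ \max_\omega|W_\omega|/\sqrt{a\ell}\Big).
\end{align*}
Since $1/d\le a,\ell\le1$, we have $|UV^\top|_s\le3e^g$ and $|W|_\infty\le e^g|W|_s$. We claim that for every fixed $W\in T$,
\begin{equation}\label{eq:contract}
\big(\E|\cB_tW|_s^s\big)^{1/s}\le K\epsilon|W|_s .
\end{equation}

We use Rosenthal's inequality in Hilbert space \cite[Theorem~4.1]{Pin}. For independent centered vectors $\xi_\omega$ and $s\ge2$, it gives
$$\E\Big\|\sum\xi_\omega\Big\|_2^s\le K^s\Big[\Big(s\sum\E\|\xi_\omega\|_2^2\Big)^{s/2}+s^s\sum\E\|\xi_\omega\|_2^s\Big].$$
Let $\Xi=\cR_tW-W$, so that $\cB_tW=-\PP_T\Xi$. Its entries are independent and centered, with $\E|\Xi_\omega|^m\le q^{1-m}|W_\omega|^m$ for $m\ge2$. Let $\Phi$ be a linear map into a Euclidean space, and let $f_\omega$ be the norm of its value at the matrix unit $\omega$. Using $s\le2^s$ and $\epsilon^{2s-2}\le\epsilon^s$, we get
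\begin{equation}\label{eq:ros}
\E\|\Phi(\Xi)\|_2^s\le(K\epsilon)^s\Big[\Big(\nu^{-1}\sum_\omega f_\omega^2W_\omega^2\Big)^{s/2}+\nu^{1-s}\sum_\omega f_\omega^s|W_\omega|^s\Big].
\end{equation}
We also use an elementary fact. If $\Pi$ is an orthogonal projection matrix with diagonal at most $\nu$, then the squares of its entries, divided by $\nu$, form a doubly substochastic matrix. Moreover, the $s$th powers of the absolute values in any row of $\Pi$ sum to at most $\nu^{s-1}$.

{\em Entries.} Take $\Phi(\Xi)=(\PP_T\Xi)_{\omega'}$, and let $\Pi$ be the matrix of $\PP_T$ in the basis of matrix units. By the fact and Jensen's inequality, the brackets in (\ref{eq:ros}) sum over $\omega'$ to at most $2\sum_\omega|W_\omega|^s$.

{\em Columns.} We have $\|(\PP_T\Xi)_j\|_2\le\|U^\top\Xi_j\|_2+\|\Xi Vv_j\|_2$. For the first map, $f_\omega\le\sqrt a$ in column $j$ and $f_\omega=0$ elsewhere. For the second, $f_{(i,j')}=|v_{j'}^\top v_j|$, and the fact applies with $\Pi=VV^\top$. In each case the brackets sum over $j$ to at most
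$$\sum_j\|W_j\|_2^s+a^{1-s/2}\sum_\omega|W_\omega|^s .$$
After multiplication by $\ell^{1-s/2}$, this is at most $|W|_s^s$.

Rows are symmetric to columns, so (\ref{eq:contract}) follows. Applying it to $m\le g$ independent batches in turn shows that
\begin{equation}\label{eq:iter}
\big(\E|\cB_{g-m+1}\cdots\cB_g(UV^\top)|_\infty^s\big)^{1/s}\le3e^{2g}(K\epsilon)^m .
\end{equation}

\subsection{Step 3: The last batch}

Fix $W\in T$ with $|W|_\infty\le1$. We have $\|\PP_{T^\perp}\cR_1W\|\le\|\cR_1W-W\|$, and Bernstein's inequality applies to the latter with $b=\alpha=\nu/q$. Integrating the tail, and using $s\le2g_0$ and $g_0\nu/q\le g\epsilon^2$, gives
$$\big(\E\|\PP_{T^\perp}\cR_1W\|^s\big)^{1/s}\le K\big(\sqrt{g_0\nu/q}+g_0\nu/q\big)\le Kg\epsilon .$$
The squared norm of a column of $\cR_1W$ has mean at most $\ell/q$, and it is a sum of independent non-negative terms bounded by $a\ell/q^2$. Chernoff's inequality, a union bound over the columns, and integration give
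$$\big(\E\col(\cR_1W)^s\big)^{1/s}\le K\big(\ell/q+g_0a\ell/q^2\big)^{1/2}\le Kg\sqrt{\ell/\rho}.$$

Apply these two estimates conditionally to $\cB_2\cdots\cB_g(UV^\top)$, after scaling. By (\ref{eq:iter}) and the conditional Jensen inequality, there is an absolute constant $K'$ such that the $L^s$ norms of
$$\|\PP_{T^\perp}Y^{[g]}\|,\qquad\sqrt{\rho/\ell}\,\col(Y^{[g]}),\qquad|W^{[g]}|_\infty$$
are at most $(K'\epsilon)^g$, $K'(K'\epsilon)^{g-1}$ and $(K'\epsilon)^g$, respectively. By Markov's inequality, each variable exceeds $e^{5g}$ times its bound with probability at most $e^{-5gs}\le d^{-10}$. There are $3g_0\le3d$ such events.

Outside them, and for small $\epsilon$, summation over $g$ gives $\|\PP_{T^\perp}Y^0\|\le1/8$ and $\col(Y^0)\le2e^5K'\sqrt{\ell/\rho}$. Also
$$\|W^{[g_0]}\|_\flat\le d\,|W^{[g_0]}|_\infty\le(e^6K'\epsilon)^{g_0}\le\zeta .$$
This proves the proposition with $K_3=2e^5K'$.\hfill$\blacksquare$

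\end{document}
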